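\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\DR}{\mathrm{DR}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Be}{\operatorname{Be}}
\allowdisplaybreaks

\title{Strongly Adaptive Multi-Armed Bandits With Best-Action Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
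We study $n$-armed bandits in which the learner may, in $k$ of the $T$ rounds, ask an oracle for the best arm of the round and play it. \citet{bcms} showed that such \emph{best-action queries} give regret $\tO(nT/k)$ when the arms are independent and stationary, and essentially no improvement when rewards are correlated or adversarial. Their algorithms never use the oracle's feedback. We ask what this feedback is worth, and show that it gives small regret on \emph{every time interval}, which is impossible in standard bandits. Against an adversary, we obtain regret $\tO(\sqrt{nLT/k})$ on all intervals of length $L$, for all $L$ at once. We also determine the whole trade-off between short and long intervals, up to one logarithmic factor. For independent arms whose distributions change over time, we obtain regret $\tO(nT/k)$ on every stationary interval, whatever precedes it. This yields dynamic regret $\tO(nST/k)$ with $S$ stationary pieces and $\tO(nT/k+T\sqrt{nV/k})$ with total variation $V$, without knowledge of $S$ or $V$. We prove matching lower bounds for all $k\le T/32$. We also show that the interval guarantees are out of reach for algorithms that discard the oracle's feedback.
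\end{abstract}

\tableofcontents

\section{Introduction}

In a \emph{multi-armed bandit} (MAB) problem, a learner plays one of $n$ arms in each of $T$ rounds and sees only the reward it collects~\citep{exp3}. It is usually compared with the best arm over the whole horizon. When the environment changes, one would rather compare it, on each interval of time, with the best arm for that interval~\citep{hs}. With full feedback, a single algorithm has regret $\tO(\sqrt L)$ on all intervals of length $L$, for all $L$.\footnote{$\tO$ and $\widetilde\Theta$ hide factors polylogarithmic in $T$. The symbols $\cO$ and $\Omega$ hide absolute constants only.} Such an algorithm is called \emph{strongly adaptive}. With bandit feedback there is none~\citep{dgs}: to notice that a bad arm has become good, the learner must keep playing it, and this is too costly over long periods.

We study this problem in the model of \emph{best-action queries} of \citet{russo}. In at most $k$ rounds, the learner may have an oracle choose the best arm of the round for it. Their motivating example is content moderation, where a few posts go to human reviewers and the rest are handled automatically. There, one expects reviews to do two things: get the reviewed posts right, and warn the platform when its automatic rule has gone stale.

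\citet{bcms} analyze the first effect under bandit feedback. For independent stationary arms they obtain regret $\tO(\min\{nT/k,\sqrt{nT}\})$, by spending all the queries at the start and forgetting the answers. For correlated or adversarial rewards they prove a lower bound of $\Omega(\sqrt{T-k})$, which is also matched without using the answers. Thus the oracle's feedback plays no role in either rate. This leads to the following question:
\begin{center}
\emph{Can the feedback of best-action queries make a bandit learner\\ competitive on every interval of time?}
\end{center}
A query does not let the learner inspect an arm of its choice. Moreover, the construction of \citet{bcms} shows that the answers can be statistically independent of which arm has the best mean. The answer to the question is nevertheless yes, and we determine the optimal rates.

We first consider \emph{adversarial} rewards. For every $B\in[\sqrt{nT},T]$, we give an algorithm whose regret on every interval of every length $L$ is at most $\cO(\log T)$ times
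\begin{equation}\label{eq:psi}
\Psi_B(L):=\frac{BL}{T}+\min\left\{L,\ \frac{nT}{B},\ \sqrt{\frac{nLT}{k}}\right\}.
\end{equation}
Conversely, an algorithm with worst-case regret $B$ over the horizon has worst-case regret $\Omega(\Psi_B(L))$ on intervals of length at most $L$, for every $L$. In particular, querying any fixed fraction of the rounds gives strong adaptivity, although it does not change the order of the usual minimax regret.

The key quantity is the \emph{gap to the oracle}, that is, the oracle's reward minus the learner's. If the gap is small, then no arm can be much better than the learner, and exploration is unnecessary. If it is large, then the queries earn a surplus that pays for exploration. The feedback tells the learner which case it is in.

We then consider \emph{independent} arms whose distributions change over time. A second algorithm has regret $\tO(nT/k)$ on every stationary interval, and its guarantee is stable under drift. This extends the $\tO(nT/k)$ bound of \citet{bcms} from one interval to all of them, and gives the minimax dynamic regret with queries.

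Table~\ref{tab} summarizes the results. Our bounds hold in expectation, and we have not optimized constants or logarithms. We do not know whether one algorithm attains the guarantees of both settings.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llcc}
\toprule
\textbf{Setting}&\textbf{Criterion}&\textbf{No queries}&\textbf{$k$ queries (this paper)}\\
\midrule
Adv.\ or correlated&$\max_{\cI}R_{\cI}/\sqrt{|\cI|}$&$n^{1/3}T^{1/6}$&$\min\{n^{1/3}T^{1/6},\sqrt{nT/k}\}$\\
Independent&worst stationary interval&$\sqrt{nT}$&$\min\{\sqrt{nT},\,nT/k\}$\\
Independent&dynamic regret, $S$ pieces&$\sqrt{nST}$&$\min\{\sqrt{nST},\,nST/k\}$\\
Independent&dynamic regret, variation $V$&$(nV)^{1/3}T^{2/3}$&$\min\{(nV)^{1/3}T^{2/3},\,T\sqrt{nV/k}\}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates up to logarithmic factors, for $k\le T/32$ and $1\le S,V\le T/n$. Here $R_\cI$ is the regret on the interval $\cI$.}
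\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Queries and probes}
\citet{russo} and \citet{bcms} compare the learner with one arm over the whole horizon. From the former we take the accounting of randomly timed queries. From the latter we take the link between variance and the value of a query, and the use of a random winner to make queries uninformative. \citet{bhaskara} and \citet{guan} let the learner collect the best of a few probed arms in every round, again against a fixed arm.

The technique closest to ours is due to \citet{guan}. For stationary independent arms, that work funds exploration with a multiplicative ``capital'', driven by the difference between a maximum and a single pull in an adjacent round. Its arithmetic increments control spending, and its logarithmic increments control recovery. Our \emph{alarms} are variables of this kind, clipped so that they forget the past, as in the CUSUM rule of \citet{page}. We use them to control learning rates and the return of abandoned arms, which gives guarantees from an arbitrary starting state.

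\paragraph{Adaptive regret in bandits}
The impossibility of strong adaptivity is due to \citet{dgs}, and our interval lower bounds use their idea of a hidden window. \citet{lu} obtain interval regret $\cO(\sqrt{nL\log n}\log^{3/2}T)$ when the learner may observe a second arm of its choice, for free, in every round. Our learner sees one reward per round and pays for every arm that it chooses to see. \citet{mz} prove related impossibility results for switching regret against adaptive adversaries, and for the model selection problem of \citet{fkl}. Against oblivious adversaries, \citet{mzhang} attains near-optimal switching regret without knowing the number of switches. That guarantee concerns a sum over intervals and does not bound each of them.

\paragraph{Non-stationary stochastic bandits}
Without queries, the minimax dynamic regret is $\widetilde\Theta(\sqrt{nST})$ with $S$ pieces and $\widetilde\Theta(\sqrt{nT}+(nV)^{1/3}T^{2/3})$ with variation $V$~\citep{exp3,bgz}. Neither parameter needs to be known~\citep{ago,wl}. Variance-dependent bounds are studied by \citet{whl} and \citet{xzhang}. In changing environments, even noiseless rewards force regret of order $\sqrt T$. Hence a variance-aware learner, which is enough for \citet{bcms}, is not enough here.

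\section{Interval Regret With Best-Action Queries}\label{sec:model}

Let $2\le n\le T$ and $k\in[T]$. In round $t$, the environment fixes a hidden vector $X_t\in[0,1]^n$. The learner then either picks an arm $I_t$ itself or issues a query, in which case $I_t\in\arg\max_iX_{t,i}$ is supplied by the oracle. It observes $I_t$ and $Y_t:=X_{t,I_t}$. At most $k$ queries are allowed. We write $M_t:=\max_iX_{t,i}$ and $(y)_+:=\max\{y,0\}$.

In the \emph{adversarial} setting, $X_t$ may depend on everything that happened before round $t$. The regret on a fixed interval $\cI\subseteq[T]$ is
\[
R_\cI:=\max_{i\in[n]}\E\sum_{t\in\cI}(X_{t,i}-Y_t).
\]
The \emph{regret profile} $\cR(L)$ of an algorithm is the supremum of $R_\cI$ over all environments and all intervals with $|\cI|\le L$. It satisfies $0\le\cR(L)\le L$.

In the \emph{independent} setting, all the variables $X_{t,i}$ are independent. Their distributions are fixed in advance and may depend on both $t$ and $i$. Let $\mu_{t,i}:=\E X_{t,i}$, $\mu_t^\star:=\max_i\mu_{t,i}$ and $\Delta_{t,i}:=\mu^\star_t-\mu_{t,i}$. The \emph{dynamic regret} is
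\[
\DR_\cI:=\sum_{t\in\cI}(\mu_t^\star-\E Y_t)\ge R_\cI.
\]
An interval is \emph{stationary} if the vector $\mu_t$ is constant on it. An instance has $S$ \emph{pieces} if $[T]$ splits into $S$ stationary intervals. Its \emph{variation} is $\sum_{t<T}\|\mu_{t+1}-\mu_t\|_\infty$.

Both of our algorithms decide when to query by tossing independent coins, with at most $k/2$ queries in expectation. If a $(k+1)$-th query is called for, they play arbitrarily from then on. By the Chernoff bound, this has probability at most $e^{-k/6}$. We therefore analyze them as if the budget were unlimited, and add
\begin{equation}\label{eq:budget}
2Te^{-k/6}
\end{equation}
to the regret. This term is at most $12T/k$, and it is $\cO(1)$ when $k\ge\sqrt T$.

\section{When Queries Do Not Help: Discarding the Feedback}\label{sec:discard}

We say that an algorithm \emph{discards the feedback} if its decisions depend only on its internal randomness and on the rewards of the rounds without queries. Such an algorithm is subject to the argument of \citet{dgs}. If arm $1$ always pays $1/2$ and the others pay $0$, queries earn no surplus. The learner can then rarely afford to try the other arms, and it misses a short window in which one of them pays $1$.

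\begin{proposition}\label{prop:discard}
Let $k\le T/16$ and $L\in[T]$. For every algorithm that discards the feedback, there is an instance with deterministic rewards on which one of the following holds: $[T]$ is stationary and $R_{[T]}\ge nT/(32L)$, or $R_\cJ\ge L/4$ for some stationary interval $\cJ$ of length $L$.
\end{proposition}

Deterministic rewards belong to both of our settings. The choice $L=\lfloor\sqrt{nT}\rfloor$ gives regret $\Omega(\sqrt{nT})$ on a stationary interval. The choice $L=\lfloor n^{2/3}T^{1/3}\rfloor$ gives $\max_\cI R_\cI/\sqrt{|\cI|}=\Omega(n^{1/3}T^{1/6})$. These are the rates without queries, even when $k=T/16$.

\section{Best-Action Queries in the Adversarial Setting}\label{sec:adv}

This section characterizes the achievable regret profiles. It is organized as follows:
\begin{itemize}
\item Section~\ref{sec:alarm} shows how to monitor the gap to the oracle.
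\item Section~\ref{sec:alg1} presents the algorithm, and Section~\ref{sec:final1} bounds its regret.
\item Section~\ref{sec:lb1} gives the matching lower bound.
\end{itemize}

\subsection{The Gap to the Oracle and How to Monitor It}\label{sec:alarm}

Suppose that in round $t$ the learner draws $Q_t\sim\Be(\gamma)$, where $0<\gamma\le1/2$. It queries if $Q_t=1$, and otherwise draws its arm from a distribution $p_t$. Let $\E_t$ denote expectation given the past and $X_t$, and define
\[
g_t:=M_t-\langle p_t,X_t\rangle\in[0,1],\qquad r_{t,i}:=X_{t,i}-\langle p_t,X_t\rangle .
\]
The gap $g_t$ both bounds the regret and is partly refunded by the queries:
\begin{equation}\label{eq:two}
r_{t,i}\le g_t,\qquad \E_t[X_{t,i}-Y_t]=r_{t,i}-\gamma g_t .
\end{equation}

To see how this helps, imagine that $g_t$ equals a known constant $g$. Exp3.S~\citep{exp3} with learning rate $\eta$ has regret about $1/\eta+\eta nL$ on an interval of length $L$. With $\eta=\gamma g/n$, a step size in the style of \citet{polyak}, the refund cancels the second term. The regret is then about $\min\{gL,\,n/(\gamma g)\}\le\sqrt{nL/\gamma}$.

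In reality $g_t$ varies arbitrarily and is never observed. We only have the estimate
\[
\hat g_t:=Y_t\left(\frac{Q_t}{\gamma}-\frac{1-Q_t}{1-\gamma}\right),\qquad\text{for which}\qquad \E_t\hat g_t=g_t,\quad \E_t\hat g_t^2\le\frac2\gamma,\quad \hat g_t\ge-2.
\]
For a threshold $\theta\in(0,1/2]$, we define an \emph{alarm} $c_t\in[1/T,1]$ by $c_1=1$ and
\begin{equation}\label{eq:alarm}
c_{t+1}=\min\left\{1,\ c_t\Big(1+\frac{\gamma\theta}{2}(\hat g_t-\theta)\Big)+\frac1T\right\}.
\end{equation}
The alarm rises when the gap exceeds $\theta$ and decays otherwise. The next lemma shows that the time it spends on can be charged to the gap, and that little gap accumulates while it is off.

\begin{lemma}\label{lem:alarm}
For every interval $\cI$ of length $L$,
\begin{align}
\theta\,\E\sum_{t\in\cI}c_t&\le\E\sum_{t\in\cI}g_t+2\sqrt{L/\gamma},\label{eq:on}\\
\E\sum_{t\in\cI}(1-c_t)g_t&\le3\theta L+\frac{2\log T}{\gamma\theta}.\label{eq:off}
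\end{align}
\end{lemma}
\begin{proof}
All sums are over $\cI$. Let $\alpha:=\gamma\theta/2\le1/8$ and $z_t:=\alpha(\hat g_t-\theta)$. Then $z_t\ge-1/2$, $\E_tz_t=\alpha(g_t-\theta)$ and $\E_tz_t^2\le\alpha^2(2/\gamma+\theta^2)\le3\alpha^2/\gamma$.

Summing $c_{t+1}-c_t\le c_tz_t+1/T$ gives $\alpha\E\sum c_t(\theta-g_t)\le2$. Hence $\theta\E\sum c_t-\E\sum g_t\le4/(\gamma\theta)$. The left-hand side is also at most $\theta L$. It is thus at most the geometric mean of the two bounds, which proves~\eqref{eq:on}.

Let $\phi(c):=c-1-\log c$. This function is nonnegative on $(0,\infty)$, decreasing on $(0,1]$, zero at $1$, and at most $\log T$ on $[1/T,1]$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,
\[
\phi(c_{t+1})\le\phi\big(c_t(1+z_t)\big)=\phi(c_t)+c_tz_t-\log(1+z_t)\le\phi(c_t)-(1-c_t)z_t+z_t^2 .
\]
Summing gives $\E\sum(1-c_t)(g_t-\theta)\le(\log T)/\alpha+3\alpha L/\gamma$, which implies~\eqref{eq:off}.
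\end{proof}

\subsection{A Gap-Aware Regret Minimizer}\label{sec:alg1}

Raising a single learning rate whenever the gap is large would erase what was learned at slower rates. Algorithm~\ref{alg:adv} instead keeps one copy of each arm for each rate $\eta_j$, and lets an alarm decide to what extent the copies of rate $\eta_j$ are awake. The rate $\eta_0$ is always awake. The update combines fixed share~\citep{hw}, confidence-rated experts~\citep{bm} and multi-rate exponential weights~\citep{gsv,clw}.

\begin{algorithm}[!htp]
\caption{Exponential Weights With Alarms}\label{alg:adv}
\begin{algorithmic}[1]
\Require Budget $k$ and parameter $B\in[\sqrt{nT},T]$
\State If $k\ge B$, set $\gamma=k/(2T)$ and $J=\lceil\log_2T\rceil$; otherwise set $\gamma=0$ and $J=0$
\State Set $\eta_0=B/(nT)$; for $j\in[J]$, set $\theta_j=2^{-j}$ and $\eta_j=\gamma\theta_j/(2nJ)$
\State Set $w_1(i,j)=1/(n(J+1))$ and $c_{1,j}=1$ for $i\in[n]$ and $0\le j\le J$
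\For{$t=1,\dots,T$}
\State Let $p_{t,i}\propto\sum_{j=0}^J\eta_jc_{t,j}w_t(i,j)$
\State Draw $Q_t\sim\Be(\gamma)$; query if $Q_t=1$, and play $I_t\sim p_t$ otherwise
\State Let $\hat\ell_{t,i}=(1-Y_t)\,\ind\{Q_t=0,I_t=i\}/((1-\gamma)p_{t,i})$
\State Let $\tilde w_t(i,j)=w_t(i,j)\exp\big(\eta_jc_{t,j}(\lambda_t-\hat\ell_{t,i})\big)$, with $\lambda_t$ such that $\sum_{i,j}\tilde w_t(i,j)=1$
\State Set $w_{t+1}=(1-1/T)\tilde w_t+w_1/T$
\State Set $c_{t+1,0}=1$; for $j\in[J]$, compute $c_{t+1,j}$ by~\eqref{eq:alarm} with threshold $\theta_j$
\EndFor
\end{algorithmic}
\end{algorithm}

The learner competes with each copy while that copy is awake, and it pays a variance cost only for the rates that are awake. Let $H:=\log(nT(J+1))+2=\cO(\log T)$.

\begin{lemma}\label{lem:weights}
Let $\bar\eta_t:=\max_j\eta_jc_{t,j}$. For every interval $\cI$, arm $i$ and $0\le j\le J$,
\[
\E\sum_{t\in\cI}c_{t,j}\,r_{t,i}\le\frac{H}{\eta_j}+2n\,\E\sum_{t\in\cI}\bar\eta_t .
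\]
\end{lemma}

\subsection{The Final Regret Bound}\label{sec:final1}

We now combine the two lemmas. By~\eqref{eq:on}, the refund covers the variance cost of all the rates $\eta_1,\dots,\eta_J$. By~\eqref{eq:off}, the rate suited to a given interval loses little while it sleeps.

\begin{theorem}\label{thm:adv}
For every $k\in[T]$ and $B\in[\sqrt{nT},T]$, Algorithm~\ref{alg:adv} satisfies
\[
\cR(L)\le\cO\big(\Psi_B(L)\log T\big)\qquad\text{for all }L\in[T].
\]
In particular, $B=\sqrt{nT}$ gives $\cR(L)\le\cO\big(\min\{\sqrt{nLT/k},\sqrt{nT}\}\log T\big)$.
\end{theorem}
\begin{proof}
Fix an arm $i$ and an interval $\cI$ of length $L$. All sums over $t$ are over $\cI$. Since $\Psi_B$ is increasing, it suffices to bound $R:=\E\sum(X_{t,i}-Y_t)$. Trivially, $R\le L$.

If $k<B$, there are no queries, and Lemma~\ref{lem:weights} gives $R\le HnT/B+2BL/T$. This is enough, because $\min\{L,nT/B\}\le\sqrt{nLT/B}\le\sqrt{nLT/k}$.

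Now let $k\ge B$. The term~\eqref{eq:budget} is $\cO(1)$ and $\Psi_B\ge1$, so we may ignore it. Bounding the maximum in $\bar\eta_t$ by a sum and applying~\eqref{eq:on}, we get
\[
2n\,\E\sum_t\bar\eta_t\le\frac{2BL}{T}+\frac\gamma J\sum_{j=1}^J\theta_j\E\sum_tc_{t,j}\le\frac{2BL}T+\gamma\,\E\sum_tg_t+2\sqrt L .
\]
By~\eqref{eq:two}, $R\le\E\sum_t\big(c_{t,j}r_{t,i}+(1-c_{t,j})g_t-\gamma g_t\big)$ for every $j$. Lemma~\ref{lem:weights} then yields
\begin{equation}\label{eq:master}
R\le\frac H{\eta_j}+\frac{2BL}T+2\sqrt L+\E\sum_t(1-c_{t,j})g_t .
\end{equation}
For $j=0$ the last term vanishes. Since $2\sqrt L\le BL/T+T/B$, we obtain $R\le(H+1)nT/B+3BL/T$.

For $j\ge1$, Equations~\eqref{eq:master} and~\eqref{eq:off} give
\[
R\le\frac{2BL}T+2\sqrt L+\frac{4nJH}{\gamma\theta_j}+3\theta_jL .
\]
Let $\theta^\star:=\sqrt{nJH/(\gamma L)}\ge2^{-J}$. If $\theta^\star\le1$, some $\theta_j$ lies in $[\theta^\star/2,\theta^\star]$, and so
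\begin{equation}\label{eq:fast}
R\le\frac{2BL}T+13\sqrt{\frac{nJHL}\gamma}.
\end{equation}
If $\theta^\star>1$, then~\eqref{eq:fast} follows from $R\le L$. As $\sqrt{JH}=\cO(\log T)$, we have obtained all three terms of the minimum in~\eqref{eq:psi}.
\end{proof}

The same argument applies to policies. Let $\Pi$ be a finite set of policies, each of which recommends an arm at the start of every round. Let $\pi$ be a prior with full support on $\Pi$.

\begin{corollary}\label{cor:model}
If $k\ge\sqrt{nT}$, there is an algorithm whose expected regret against each $h\in\Pi$, on each interval of length $L$, is $\cO\big(\sqrt{nL(T/k)(1+\log(1/\pi_h))}\,\log T\big)$.
\end{corollary}

Given classes $\Pi_1,\dots,\Pi_N$, let $\pi$ be the average of their uniform distributions. With $k=\Omega(T)$, the regret against each $\Pi_l$ is then $\tO(\sqrt{nT\log(2N|\Pi_l|)})$. This is the model selection guarantee sought by \citet{fkl}, which \citet{mz} proved impossible without queries.

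\subsection{A Matching Lower Bound}\label{sec:lb1}

In the instance of Section~\ref{sec:discard}, one query inside the window would expose the change. To prevent this, we follow \citet{bcms} and let a uniformly random arm $W_t$ win each round. Fix a small $\epsilon>0$ and let $\tau:=\epsilon/8$. Draw $W_t\sim\mathrm{Unif}[n]$, $C_t\sim\Be(1/2)$ and $F_{t,i}\sim\Be(f_{t,i})$, all independently, and set
\begin{equation}\label{eq:inst}
X_{t,i}=\begin{cases}(1-\tau)C_t+\tau,&\text{if }i=W_t,\\(1-\tau)C_t(1-F_{t,i}),&\text{otherwise.}\end{cases}
\end{equation}
A query reveals only $(W_t,C_t)$, whose law does not depend on the $f_{t,i}$.

In the base instance, $f_{t,1}=\epsilon$ and $f_{t,i}=2\epsilon$ for $i\ne1$. A query then earns about as much as a pull of a bad arm costs. A learner with regret $B$ can therefore afford $\cO(k+B/\epsilon)$ such pulls. It needs about $1/\epsilon^2$ of them, for each arm and each of the $T/L$ windows, to notice that some $f_{t,i}$ has dropped to zero. Comparing the two quantities determines $\epsilon$ and leads to the following result.

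\begin{theorem}\label{thm:advlb}
Let $k\le T/16$. Consider any algorithm with $k$ best-action queries, and let $B:=\cR(T)$. Then $B=\Omega(\sqrt{nT})$ and
\[
\cR(L)\ge\Omega\big(\Psi_B(L)\big)\qquad\text{for all }L\in[T].
\]
This remains true if $\cR$ is defined using only stochastic correlated instances whose distribution changes at most twice.
\end{theorem}

Hence the profile of any algorithm is matched, at all lengths at once and up to a factor $\cO(\log T)$, by Algorithm~\ref{alg:adv} with parameter $\max\{\cR(T),\sqrt{nT}\}$. We also obtain the optimal price of strong adaptivity, which starts to fall at $k\approx n^{1/3}T^{2/3}$.

\begin{corollary}\label{cor:price}
For $k\le T/16$, the infimum over algorithms of $\max_L\cR(L)/\sqrt L$ is $\widetilde\Theta\big(\min\{n^{1/3}T^{1/6},\sqrt{nT/k}\}\big)$.
\end{corollary}

\section{Best-Action Queries in the Independent Setting}\label{sec:ind}

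The instances~\eqref{eq:inst} combine large noise with a small gap to the oracle. Independent arms with close means cannot do this, and we use that fact to remove the dependence on the length of the interval. We proceed as follows:
\begin{itemize}
\item Section~\ref{sec:var} bounds the noise by the gap to the oracle.
\item Section~\ref{sec:alg2} presents the algorithm, and Section~\ref{sec:final2} bounds its regret.
\item Section~\ref{sec:lb2} gives the matching lower bound.
\end{itemize}

\subsection{The Gap to the Oracle and Its Relation to Variance}\label{sec:var}

We need a weighted form of the variance argument of \citet[Section~4.1]{bcms}. It shows that, while a good arm has probability at most $1/2$, the gap controls the noise of every reward that the learner sees.

\begin{lemma}\label{lem:var}
Fix a round $t$, an arm $i$ and a distribution $p$ with $p_i\le1/2$. Let $A\sim p$ be independent of $X_t$, and let $\bar g_t:=\E M_t-\langle p,\mu_t\rangle$. Then each $Z\in\{X_{t,A},X_{t,i},M_t\}$ satisfies
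\[
\E(Z-\mu_{t,i})^2\le6(2\bar g_t+\Delta_{t,i}).
\]
\end{lemma}
\begin{proof}
We drop the index $t$. Let $G_j:=\E[M-X_j]\ge0$ and $h:=2\bar g+\Delta_i$, and let $\sigma_i^2$ be the variance of $X_i$. We have $\bar g=\sum_jp_jG_j$ and $G_i=\min_jG_j+\Delta_i\le\bar g+\Delta_i$. For $j\ne i$, independence gives
\[
\E(X_j-\mu_i)^2+\sigma_i^2=\E(X_j-X_i)^2\le\E|X_j-X_i|\le G_i+G_j .
\]
Multiplying by $p_j$ and summing, we get $\sum_{j\ne i}p_j\E(X_j-\mu_i)^2+(1-p_i)\sigma_i^2\le G_i+\bar g\le h$. Since $p_i\le1/2$, it follows that $\E(X_A-\mu_i)^2\le h$ and $\sigma_i^2\le2h$. Finally, $\E(M-\mu_i)^2\le2\E(M-X_i)^2+2\sigma_i^2\le2G_i+4h\le6h$.
\end{proof}

\subsection{A Regret Minimizer Based on Differences}\label{sec:alg2}

To benefit from small noise, the algorithm should work with differences of rewards. These have both signs, so importance weighting would make exponential weights unstable on rarely played arms. Algorithm~\ref{alg:ind} uses no importance weights. It keeps a score $x_i$ for each arm, with a fixed total $m$, and plays in proportion to the positive scores. Rounds are grouped in blocks of two.

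In a block without a query, two arms are sampled, and the difference of their rewards moves from the loser's score to the winner's. This is a form of proportional imitation~\citep{schlag}. On its own, it would drop an arm forever once its score became negative. In a block with a query, the difference between the oracle's reward and the learner's drives an alarm. Whatever overflows the alarm is shared equally among all the arms, and this brings dropped arms back. The parameters are
\[
\gamma:=\frac k{2T},\qquad\theta:=\frac1{1152},\qquad a:=3+\frac{\log T}n,\qquad m:=\frac{400\,an}{\gamma\theta}.
\]

\begin{algorithm}[!htp]
\caption{Pairwise Transfers With an Alarm}\label{alg:ind}
\begin{algorithmic}[1]
\Require Budget $k$
\State Set $x_j=m/n$ for all $j\in[n]$, and $c=1$
\For{each block $\{2b-1,2b\}\subseteq[T]$}\Comment{a leftover last round is played arbitrarily}
\State Let $p_j\propto(x_j)_+$
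\State Draw independently $A,A'\sim p$, $Q\sim\Be(\gamma)$, and a uniform ordering $(u,u')$ of the two rounds
\State In round $u$, play $A$; in round $u'$, query if $Q=1$ and play $A'$ otherwise
\State Let $D=Y_{u'}-Y_u$
\If{$Q=0$}
\State Let $s=0$; add $D$ to $x_{A'}$ and subtract $D$ from $x_A$
\Else
\State Let $\tilde c=c(1+\theta D)$ and $s=(\log\tilde c)_+$
\State Set $c\gets\min\{1,\max\{\tilde c,1/T\}\}$, and $x_j\gets x_j+s(1/n-p_j)$ for all $j$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm maintains $\sum_jx_j=m$ and $x_j\ge-1$ for all $j$. Indeed, both updates preserve the total and change each score by at most $1$, and a nonpositive score cannot decrease because its arm has $p_j=0$. Hence $m\le\sum_j(x_j)_+\le m+n\le2m$, that is,
\begin{equation}\label{eq:p}
\frac{(x_j)_+}{2m}\le p_j\le\frac{(x_j)_+}m .
\end{equation}

\subsection{The Final Regret Bound}\label{sec:final2}

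Fix a comparator arm $i$. Let $\E_b$ denote expectation given the history before block $b$, and let $x^+$ and $c^+$ be the values after the block. With sums over the two rounds of the block, define
\[
g:=\frac12\sum_t\big(\E M_t-\langle p,\mu_t\rangle\big),\qquad\rho:=\frac12\sum_t\big(\mu_t^\star-\langle p,\mu_t\rangle\big),\qquad\delta:=\frac12\sum_t\Delta_{t,i},
\]
and $d:=\delta+(\mu_{2b,i}-\mu_{2b-1,i})^2$. Note that $0\le\rho\le g$. Because the order of the rounds is uniform, we have $\E_b[D\mid Q=1]=g$, and the conditional dynamic regret of the block is $2\rho-\gamma g$.

We measure the progress of arm $i$ by its score together with its share of the alarm:
\[
v:=x_i+a+\frac{\log(Tc)}n,\qquad\Phi:=m\,f(v)+2x_i,\qquad f(y):=\log\min\Big\{y,\frac m2\Big\}-\frac2m\min\Big\{y,\frac m2\Big\}.
\]
The logarithm in $f$ magnifies the progress of an arm with a small score. It also magnifies the noise, but by Lemma~\ref{lem:var} the upward drift of the alarm compensates for this. Once arm $i$ holds half of the total score, that lemma may no longer apply. There $f$ is constant, so the noise has no cost.

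\begin{lemma}\label{lem:drift}
In every block, $\E_b[\Phi^+-\Phi]\ge\rho/2-529\,d-2\E_bs-\gamma\theta g$.
\end{lemma}

It remains to show that the queries pay for the overflow $s$.

\begin{theorem}\label{thm:ind}
Let $\Gamma:=(n+\log T)(T/k)\log T$. In the independent setting, for every interval $\cI$ and every arm $i$, Algorithm~\ref{alg:ind} satisfies
\[
\DR_\cI\le\cO\bigg(\Gamma+\sum_{t\in\cI}\Delta_{t,i}+\sum_{t:\,t,t+1\in\cI}(\mu_{t+1,i}-\mu_{t,i})^2\bigg).
\]
In particular, its regret on every stationary interval is $\cO(\Gamma)=\tO(nT/k)$.
\end{theorem}
\begin{proof}
In a block with $Q=1$ we have $s+c^+\le\tilde c+1/T$. For $\tilde c\ge1$ this follows from $\log\tilde c+1\le\tilde c$, and for $\tilde c<1$ it holds because $s=0$. In a block with $Q=0$ we have $s+c^+=c$. Therefore $\E_b[s+c^+-c]\le\gamma\theta cg+1/T\le\gamma\theta g+1/T$. Summing over the blocks contained in $\cI$ gives
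\[
\E\sum s\le\gamma\theta\,\E\sum g+2 .
\]
Since $v\ge1$ and $-1\le x_i\le m+n$, any two values of $\Phi$ differ by at most $m(\log m+4)$. Summing Lemma~\ref{lem:drift} over the same blocks, we get
\[
\frac12\E\sum\rho\le m(\log m+4)+529\sum d+3\gamma\theta\,\E\sum g+4 .
\]
We multiply by $4$ and use $12\theta\le1$ to obtain
\[
\E\sum(2\rho-\gamma g)\le4m(\log m+4)+2116\sum d+16 .
\]
The left-hand side is the dynamic regret of these blocks, and they cover all but at most two rounds of $\cI$. To conclude, note that $m=\cO((n+\log T)T/k)$, that $\log m=\cO(\log T)$, and that the term~\eqref{eq:budget} is $\cO(T/k)$.
\end{proof}

The bound is $\cO(\Gamma)$ as soon as one arm stays optimal on $\cI$ with a constant mean. The other arms may change in every round. Summing over intervals gives the following.

\begin{corollary}\label{cor:dyn}
On an instance with $S$ pieces and variation at most $V$, Algorithm~\ref{alg:ind} satisfies
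\[
\DR_{[T]}\le\tO\left(\min\left\{\frac{nST}k,\ \frac{nT}k+T\sqrt{\frac{nV}k}\right\}\right).
\]
\end{corollary}

\subsection{A Matching Lower Bound}\label{sec:lb2}

As in the stationary lower bound of \citet{bcms}, we use Bernoulli arms that rarely fail, so that a query earns little. We draw a new best arm for each piece. The learner may divide its queries among the pieces adaptively. This does not help it, because a query is about as informative as two pulls, and the total surplus depends only on the total budget.

\begin{theorem}\label{thm:indlb}
Let $k\le T/32$, $1\le S\le T/n$ and $0\le V\le T/n$. For every algorithm with $k$ best-action queries, there is an independent instance with $S$ pieces on which
\[
\DR_{[T]}\ge\Omega\left(\min\left\{\sqrt{nST},\ \frac{nST}k\right\}\right).
\]
There is also an independent instance with variation at most $V$ on which
\[
\DR_{[T]}\ge\Omega\left(\min\left\{\sqrt{nT}+(nV)^{1/3}T^{2/3},\ \frac{nT}k+T\sqrt{\frac{nV}k}\right\}\right).
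\]
\end{theorem}

In each minimum, the first term is attained without queries~\citep{exp3,bgz,wl} and the second by Corollary~\ref{cor:dyn}, up to logarithmic factors. Both expressions are therefore minimax rates.

\appendix

\section{Omitted Proofs of Section~\ref{sec:discard}}\label{app:discard}

We use the following notation here and in the proof of Theorem~\ref{thm:advlb}. A \emph{pull} is a play made without a query. Fix $\lfloor T/L\rfloor\ge T/(2L)$ disjoint intervals of length $L$, called \emph{windows}. For an arm $j\ne1$ and a window $\cJ$, let $N_{j,\cJ}$ count the pulls of $j$ in $\cJ$, and let $K_\cJ$ count the queries in $\cJ$. Let $N$ count all pulls of arms other than $1$. We write $\operatorname{avg}$ for the average over the pairs $(j,\cJ)$, of which there are at least $nT/(4L)$. For $k\le T/16$,
\begin{equation}\label{eq:avg}
\operatorname{avg}N_{j,\cJ}\le\frac{4L}{nT}N,\qquad\operatorname{avg}K_\cJ\le\frac{2kL}T\le\frac L8 .
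\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:discard}]
In the base instance, arm $1$ always pays $1/2$ and the other arms pay $0$. Its regret is $\E_0N/2$. If this is at least $nT/(32L)$, we are done. Otherwise,~\eqref{eq:avg} gives $\operatorname{avg}\E_0N_{j,\cJ}\le1/4$.

In instance $(j,\cJ)$, arm $j$ instead pays $1$ during $\cJ$. With the same internal randomness, the algorithm makes the same decisions as in the base instance until it first pulls $j$ in $\cJ$. In that window, every round has nonnegative regret, and every pull of another arm has regret at least $1/2$. Hence
\[
R_\cJ\ge\tfrac12\E_0\big[(L-K_\cJ)\ind\{N_{j,\cJ}=0\}\big]\ge\tfrac12\big(L-\E_0K_\cJ-L\,\E_0N_{j,\cJ}\big).
\]
The average of the right-hand side is at least $\frac L2(1-\frac18-\frac14)\ge\frac L4$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:adv}}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
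Let $\bar\ell_t:=\langle p_t,\hat\ell_t\rangle\in[0,2]$ and $Z_t:=\sum_{i,j}\eta_jc_{t,j}w_t(i,j)>0$. As a function of $\lambda_t$, the sum $\sum_{i,j}\tilde w_t(i,j)$ is continuous, strictly increasing, unbounded, and at most $1$ at zero. So $\lambda_t$ is well defined and nonnegative. The inequality $e^y\ge1+y$ gives $1\ge1+Z_t(\lambda_t-\bar\ell_t)$, and hence $\lambda_t\le\bar\ell_t$.

Since $\eta_j\le1/2$, every exponent in the update is at most $1$. The inequality $e^y\le1+y+y^2$, valid for $y\le1$, then gives
\[
0\le Z_t(\lambda_t-\bar\ell_t)+Z_t\bar\eta_t\sum_lp_{t,l}(\lambda_t-\hat\ell_{t,l})^2 .
\]
The last sum equals $\sum_lp_{t,l}\hat\ell_{t,l}^2-\lambda_t(2\bar\ell_t-\lambda_t)$. Therefore
\begin{equation}\label{eq:stab}
\bar\ell_t-\lambda_t\le\bar\eta_t\sum_lp_{t,l}\hat\ell_{t,l}^2 .
\end{equation}

All weights lie in $[1/(nT(J+1)),1]$. Moreover, $w_{t+1}\ge(1-1/T)\tilde w_t$ and $-T\log(1-1/T)\le2$. Telescoping $\log w_t(i,j)$ over $\cI$ thus gives $\eta_j\sum_{t\in\cI}c_{t,j}(\lambda_t-\hat\ell_{t,i})\le H$. Together with~\eqref{eq:stab} and $c_{t,j}\le1$, this yields
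\[
\sum_{t\in\cI}c_{t,j}(\bar\ell_t-\hat\ell_{t,i})\le\frac H{\eta_j}+\sum_{t\in\cI}\bar\eta_t\sum_lp_{t,l}\hat\ell_{t,l}^2 .
\]
The quantities $c_{t,j}$, $\bar\eta_t$ and $p_t$ are determined before round $t$. We conclude by taking expectations, since $\E_t[\bar\ell_t-\hat\ell_{t,i}]=r_{t,i}$ and $\E_t\sum_lp_{t,l}\hat\ell_{t,l}^2\le n/(1-\gamma)\le2n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Let $h_t$ be the arm recommended by $h$ in round $t$. Run Algorithm~\ref{alg:adv} with $B=\sqrt{nT}$ and with weights indexed by pairs $(h,j)$. Set $w_1(h,j)=\pi_h/(J+1)$, charge $(h,j)$ the loss $\hat\ell_{t,h_t}$, and let $p_{t,i}\propto\sum_j\sum_{h:h_t=i}\eta_jc_{t,j}w_t(h,j)$. Every recommended arm has positive probability. Grouping the policies by their recommendation, we obtain~\eqref{eq:stab} unchanged. The telescoping step holds with $H=\log(T(J+1)/\pi_h)+2$. Since $r_{t,h_t}\le g_t$, the proof of~\eqref{eq:fast} applies with this $H$ and gives the claim.
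\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:advlb}]
Splitting an interval into at most $\lceil T/L\rceil\le2T/L$ intervals of length at most $L$ shows that
\begin{equation}\label{eq:sub}
\cR(L)\ge\frac{BL}{2T}.
\end{equation}
With the convention $1/0=\infty$, let
\[
\epsilon:=2^{-13}\min\left\{1,\ \frac{nT}{BL},\ \sqrt{\frac{nT}{kL}}\right\}.
\]
Then $2^{13}\epsilon L$ is the minimum in~\eqref{eq:psi}, so it suffices to prove $\cR(L)\ge\epsilon L/256$. If $\epsilon\le128B/T$, this follows from~\eqref{eq:sub}. From now on, assume $\epsilon>128B/T$.

\emph{The instances.} We use~\eqref{eq:inst}. With $\beta:=(1-\tau)(1-1/n)/2\ge1/8$, we have
\[
\E X_{t,i}=\frac{1-\tau}2+\frac\tau n-\beta f_{t,i},\qquad\E[M_t-X_{t,i}]\le\beta f_{t,i}+\tau\le\beta(f_{t,i}+\epsilon).
\]
The base instance has $f_{t,1}=\epsilon$ and $f_{t,i}=2\epsilon$ for $i\ne1$. Instance $(j,\cJ)$ differs from it only in that $f_{t,j}=0$ for $t\in\cJ$.

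\emph{Exploration in the base instance.} Against arm $1$, a pull of another arm has expected regret $\beta\epsilon$, and a query has expected regret at least $-2\beta\epsilon$. Hence $B\ge\beta\epsilon(\E_0N-2k)$, so that $\E_0N\le8B/\epsilon+2k$. By~\eqref{eq:avg},
\begin{equation}\label{eq:N}
\operatorname{avg}\E_0N_{j,\cJ}\le\frac{32BL}{\epsilon nT}+\frac{8kL}{nT}\le\frac L8+\frac L4 .
\end{equation}

\emph{Information.} The feedback of a query has the same law in all instances. A pull has a different law in instance $(j,\cJ)$ only if it is a pull of $j$ in $\cJ$. Conditioning on $W_t$, we see that the divergence of such a pull is at most $\KL(\Be(1/2-\epsilon)\|\Be(1/2))\le4\epsilon^2$. Let $\Prob_0$ and $\Prob_{j,\cJ}$ be the laws of the history. The chain rule and the first inequality in~\eqref{eq:N} give
\[
\operatorname{avg}\KL(\Prob_0\|\Prob_{j,\cJ})\le\frac{128\epsilon BL}{nT}+\frac{32\epsilon^2kL}{nT}\le2^{-6}+2^{-21}\le\frac1{32}.
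\]

\emph{Regret in the window.} Let $U_{j,\cJ}:=N_{j,\cJ}+2K_\cJ\in[0,2L]$. By Pinsker's and Jensen's inequalities, together with~\eqref{eq:avg} and~\eqref{eq:N},
\[
\operatorname{avg}\E_{j,\cJ}U_{j,\cJ}\le\frac{3L}8+\frac L4+2L\sqrt{\frac1{64}}=\frac{7L}8 .
\]
In instance $(j,\cJ)$, compare the learner with arm $j$ during $\cJ$. A pull of another arm has expected regret at least $\beta\epsilon$, and a query has expected regret at least $-\beta\epsilon$. Thus $R_\cJ\ge\beta\epsilon(L-\E_{j,\cJ}U_{j,\cJ})$, which is at least $\epsilon L/64$ for some pair $(j,\cJ)$.

Finally, the case $L=T$ gives $B\ge\Omega(\min\{T,nT/B,T\sqrt{n/k}\})$. Since $n,k\le T$, this implies $B=\Omega(\sqrt{nT})$. All the instances above change at most twice, and~\eqref{eq:sub} also holds within that class. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
For $B=\sqrt{nT}$ we have $\Psi_B(L)\le2\sqrt{nLT/k}$. For $B=n^{1/3}T^{2/3}$ we have $\Psi_B(L)\le BL/T+\sqrt{nLT/B}\le2n^{1/3}T^{1/6}\sqrt L$. Theorem~\ref{thm:adv} gives the upper bound.

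Conversely, suppose that $\cR(L)\le\Lambda\sqrt L$ for all $L$, and let $B:=\cR(T)\le\Lambda\sqrt T$. For $L:=\lfloor\min\{T,nT/k,nT/B\}\rfloor\ge1$ we have $\Psi_B(L)\ge L$. Theorem~\ref{thm:advlb} then gives $\Lambda^2\ge\Omega(\min\{T,nT/k,n\sqrt T/\Lambda\})$. Since $\sqrt T\ge n^{1/3}T^{1/6}$, the lower bound follows.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:ind}}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
The definition of $v$, the bound $x_i\ge-1$ and Equation~\eqref{eq:p} give
\begin{equation}\label{eq:v}
a\le v-x_i\le2a,\qquad v\ge a-1\ge\frac{2a}3\ge2,\qquad mp_i\le v .
\end{equation}
Let $\xi:=\log(1+\theta D)$, so that $|\xi|\le2\theta|D|$ and $0\le s\le(\xi)_+$. Define
\[
U:=\begin{cases}D\big(\ind\{A'=i\}-\ind\{A=i\}\big),&\text{if }Q=0,\\ \xi/n-sp_i,&\text{if }Q=1.\end{cases}
\]
Then $|U|\le1$ and $v^+\ge v+U$. For $Q=1$, the latter follows from $\log c^++s\ge\log\tilde c=\log c+\xi$.

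Given $Q=0$ and the order $(u,u')$, the expected change of $x_i$ is
\[
p_i\big(\mu_{u',i}-\langle p,\mu_u\rangle\big)-p_i\big(\langle p,\mu_{u'}\rangle-\mu_{u,i}\big)=2p_i(\rho-\delta).
\]
Let $\zeta:=2(1-\gamma)(\rho-\delta)-\E_bs$. Since $\gamma\le1/2$, we have $\zeta\ge\rho-2\delta-\E_bs$. Moreover,
\begin{equation}\label{eq:mean}
\E_b[x_i^+-x_i]=p_i\zeta+\frac{\E_bs}n\ge p_i\zeta,\qquad\E_bU=p_i\zeta+\frac{\E_b[Q\xi]}n .
\end{equation}

\paragraph{Case 1: $x_i\ge m/2$.}
Both $v$ and $v^+$ are at least $m/2$, so $f(v^+)=f(v)$. By~\eqref{eq:p}, $p_i\ge1/4$. Hence $\E_b[\Phi^+-\Phi]\ge2p_i\zeta\ge\rho/2-4\delta-2\E_bs$, which is enough.

\paragraph{Case 2: $x_i<m/2$.}
Now $p_i\le1/2$, so Lemma~\ref{lem:var} applies to both rounds. Write
\[
D=(Y_{u'}-\mu_{u',i})-(Y_u-\mu_{u,i})+(\mu_{u',i}-\mu_{u,i}).
\]
Let $E$ be any of the events $\{Q=1\}$, $\{Q=0,A=i\}$ and $\{Q=0,A'=i\}$ that has positive probability. Given $E$ and the order, each of $Y_u$ and $Y_{u'}$ has one of the three forms in Lemma~\ref{lem:var}. Therefore
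\begin{equation}\label{eq:D}
\E_b[D^2\mid E]\le18(4g+2\delta)+3(\mu_{2b,i}-\mu_{2b-1,i})^2\le72(g+d).
\end{equation}

The function $f$ is nondecreasing. Its derivative $f'(y)=(1/y-2/m)_+$ is $(4/v^2)$-Lipschitz on $[v/2,\infty)$, and $v+U\ge v/2$. Hence $f(v^+)\ge f(v)+f'(v)U-2U^2/v^2$. Let $\kappa:=p_i(mf'(v)+2)=p_i\max\{m/v,2\}$. By~\eqref{eq:mean},
\begin{equation}\label{eq:three}
\E_b[\Phi^+-\Phi]\ge\kappa\zeta+\frac mnf'(v)\,\E_b[Q\xi]-\frac{2m}{v^2}\E_bU^2 .
\end{equation}
We bound the three terms in turn.

\emph{The transfers.} By~\eqref{eq:p} and~\eqref{eq:v}, we have $\kappa\le2$ and $\kappa\ge(x_i)_+/(2v)\ge1/2-a/v$. Since $0\le\rho\le g$,
\[
\kappa\zeta\ge\frac\rho2-\frac{ag}v-4\delta-2\E_bs .
\]

\emph{The alarm.} We have $\xi\ge\theta D-\theta^2D^2$ and $72\theta\le1/2$. By~\eqref{eq:D}, it follows that $\E_b[Q\xi]\ge\gamma\theta(g-d)/2$. Recall that $m\gamma\theta/n=400a$ and $\max\{0,1/v-2/m\}\le f'(v)\le1/v$. Thus
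\[
\frac mnf'(v)\,\E_b[Q\xi]\ge\frac{200a(g-d)}v-\frac{400ag}m\ge\frac{200a(g-d)}v-\gamma\theta g .
\]

\emph{The noise.} If $Q=0$, then $U^2\le D^2(\ind\{A=i\}+\ind\{A'=i\})$. If $Q=1$, then $U^2\le\xi^2(n^{-2}+p_i^2)$, because $0\le s\le(\xi)_+$. By~\eqref{eq:D}, $\E_b[Q\xi^2]\le288\gamma\theta^2(g+d)=\gamma\theta(g+d)/4$. Using~\eqref{eq:D} again for $Q=0$, we get
\[
\E_bU^2\le\Big(145p_i+\frac{\gamma\theta}{4n^2}\Big)(g+d).
\]
Since $mp_i\le v$, $nv\ge4$ and $a\ge3$, this gives
\[
\frac{2m}{v^2}\E_bU^2\le\Big(290+\frac{200a}{nv}\Big)\frac{g+d}v\le\frac{150a(g+d)}v .
\]

Substituting the three bounds into~\eqref{eq:three}, we obtain
\[
\E_b[\Phi^+-\Phi]\ge\frac\rho2+\frac{49ag}v-\frac{350ad}v-4\delta-2\E_bs-\gamma\theta g .
\]
The claim follows from $g\ge0$, $a/v\le3/2$ and $\delta\le d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dyn}]
For the first bound, apply Theorem~\ref{thm:ind} to each piece, with an optimal arm of that piece.

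For the second, we may assume $0<V\le T$. Split $[T]$ into at most $2T/L$ intervals of length at most $L$. In each interval $\cI$, choose an arm $i$ that is optimal in its first round. If $V_\cI$ is the variation within $\cI$, then $\Delta_{t,i}\le2V_\cI$ on $\cI$, and the sum of squares in Theorem~\ref{thm:ind} is at most $V_\cI$. Thus $\DR_{[T]}\le\cO(T\Gamma/L+LV)$. The choice $L=\min\{T,\lceil\sqrt{T\Gamma/V}\rceil\}$ gives $\cO(\Gamma+\sqrt{T\Gamma V})$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:indlb}]
We use Bernoulli rewards and assume that the oracle breaks ties in favor of the smallest index. This loses no generality. Replacing $X_{t,i}$ by $(1-\tau)X_{t,i}+\tau/i$, for an arbitrarily small $\tau>0$, forces that rule. It reveals the same information and changes the regret by at most $2\tau T$.

\emph{The instances.} Let $L:=\lfloor T/S\rfloor\ge n$, so that $SL\ge T/2\ge16k$. Define
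\[
Z:=S\sqrt{nL}=\Theta(\sqrt{nST}),\qquad\sqrt q:=\min\Big\{\frac12,\frac Z{64k}\Big\},\qquad\Delta:=\frac18\sqrt{\frac{nq}L}.
\]
Both terms of the minimum are at least $\frac14\sqrt{n/L}$, and hence $\Delta\le q/2$. Split the first $SL$ rounds into $S$ segments of length $L$, and draw independent uniform arms $j_1,\dots,j_S$. In segment $l$, arm $j_l$ is $\Be(1-q+\Delta)$ and the other arms are $\Be(1-q)$. Any remaining rounds keep the distribution of the last segment.

Let $N_l$ count the pulls of $j_l$ in segment $l$. A pull of another arm has regret $\Delta$, and a query has regret at least $\Delta-q$. Averaging over the instances, we get
\begin{equation}\label{eq:lbdr}
\E\,\DR_{[T]}\ge\Delta\sum_{l=1}^S(L-\E N_l)-qk .
\end{equation}

\emph{Information.} Fix $l$ and condition on the history before segment $l$, which is independent of $j_l$. Let $\Prob_j$ be the law of the history of the segment when $j_l=j$. Let $\Prob_0$ be its law when all arms are $\Be(1-q)$. A pull of $j$ contributes $\KL(\Be(q)\|\Be(q-\Delta))\le4\Delta^2/q$ to $\KL(\Prob_0\|\Prob_j)$, and other pulls contribute nothing.

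The feedback of a query is determined by inspecting arms $1,2,\dots$ until one of them has reward $1$. Arm $j$ is inspected with probability $q^{j-1}$, so a query contributes at most $q^{j-1}\cdot4\Delta^2/q$. Since $\sum_jq^{j-1}\le2$, the chain rule gives, however the queries are allocated,
\[
\frac1n\sum_{j=1}^n\KL(\Prob_0\|\Prob_j)\le\frac{8L\Delta^2}{nq}=\frac18 .
\]
By Pinsker's and Jensen's inequalities, $\E N_l\le L/n+L/4\le3L/4$. Then~\eqref{eq:lbdr} yields
\[
\E\,\DR_{[T]}\ge\frac{Z\sqrt q}{32}-qk\ge\frac{Z\sqrt q}{64}=\Omega\left(\min\left\{\sqrt{nST},\frac{nST}k\right\}\right).
\]
Some choice of $j_1,\dots,j_S$ attains this bound, which proves the first claim.

\emph{Variation.} The definition of $q$ gives $\Delta\le\min\{nS/k,\sqrt{nS/T}\}$, and the instances have variation at most $(S-1)\Delta$. Choose
\[
S:=\left\lfloor\max\left\{1,\ \sqrt{Vk/n},\ (V^2T/n)^{1/3}\right\}\right\rfloor\le\frac Tn .
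\]
If $S=1$, the variation is zero. Otherwise it is at most $\min\{nS^2/k,\,S^{3/2}\sqrt{n/T}\}\le V$. Since $S$ is at least half of each term in the maximum,
\[
\sqrt{nST}=\Omega\big(\sqrt{nT}+(nV)^{1/3}T^{2/3}\big),\qquad\frac{nST}k=\Omega\bigg(\frac{nT}k+T\sqrt{\frac{nV}k}\bigg).
\]
This proves the second claim.
\end{proof}

\end{document}
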